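\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\HH{\mathcal H}
\def\one{\bm 1}
\def\e{\varepsilon}
\def\vt{\vartheta}
\def\mo{m_\circ}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf Statistical ranking with dynamic covariates\\ on graphs of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which paired comparison models with individual utilities and dynamic covariates allow the covariate effect to be estimated when each object is compared a bounded number of times. For an analytic link there are two alternatives. If its translates satisfy no multilinear identity, as in the Thurstone model, no estimator is uniformly consistent on any sequence of simple graphs of bounded degree. If they satisfy one, a nonzero effect of continuous covariates can be estimated at the parametric rate on sparse expanders, including Erd\H{o}s--R\'enyi graphs of large constant mean degree. These graphs have almost no short cycles, so the utilities cannot be eliminated within small subgraphs. We eliminate them by a message-passing algorithm that uses no sufficient statistic. As an application, a Bradley--Terry model with an unobserved bounded dynamic covariate falls under the second alternative exactly when that covariate takes finitely many values. The resulting link can then be estimated at the same rate.
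\end{abstract}

\section{Introduction}

The outcome of a comparison depends on the objects involved and on the circumstances in which they meet. Dong, Han, Jiang and Xu \cite{dong} account for both in the PlusDC model, where the log score of an object is its utility plus a linear function of covariates that vary across comparisons. For paired comparisons and a general link $F$, the model reads
\begin{equation}\label{model}
\P\{i\succ j\}=F(u_i^*-u_j^*+X_{ij}^\top v^*).
\end{equation}
Here $X_{ij}=-X_{ji}\in\R^d$ is the covariate difference in the comparison of $i$ and $j$. The logistic link $\sigma$ gives pairwise PlusDC, and the normal link $\Phi$ gives a Thurstone model.

Each of the $n$ utilities is informed by the comparisons of one object, whereas $v^*$ enters all $N$ comparisons. One might therefore hope to estimate $v^*$ at rate $N^{-1/2}$ even when each object has a bounded number of comparisons. The obstacle is the incidental parameter problem \cite{ns}: no utility is then consistently estimable, and the errors need not average out.

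The choice of link matters here, because the logistic form is fragile. If one dynamic covariate in PlusDC goes unrecorded, the link becomes a mixture of logistic functions. Unobserved variables are among the questions left open in \cite{dong}. We ask for which links $v^*$ can be learned at bounded degree, and we answer this for all analytic links.

\subsection{Related work}

On homogeneous random graphs, the consistency theorem of \cite{dong} requires mean degrees much larger than $(\log n)^5$. Subsequent work treats inference under the logistic link \cite{yan}, high-dimensional covariates \cite{liu} and nonlinear effects \cite{luo}. Song et al.\ \cite{song} allow an unknown link, given a covariate with large support and comparisons between all pairs. General links without covariates are studied in \cite{hxc}, for diverging degrees.

The closest results with a bounded number of observations per unit concern panels, in which each observation involves one nuisance parameter. Chamberlain \cite{cham} showed that with two periods the logistic link is exceptional. Johnson \cite{john} and Davezies, D'Haultf\oe uille and Mugnier \cite{ddm} found moment conditions for further links with more periods. These are instances of Bonhomme's functional differencing \cite{bon}; see also \cite{dw}. The linear dependence in our Definition~\ref{def:diff} comes from this literature.

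In networks, utilities have been eliminated by conditioning or differencing within suitable subgraphs, chiefly in linear and logit models \cite{graham,bd,dhw}. For \eqref{model}, a subgraph without cycles supplies no moment condition, since its edge probabilities vary freely with the utilities. A random graph of constant mean degree has, in expectation, a bounded number of cycles of each fixed length. Subgraphs of bounded size therefore supply too few moment conditions on such designs.

\subsection{Contribution}

We show that an algebraic condition on a single object, facing opponents of known strength, decides the problem for a whole network of unknown strengths.
\begin{itemize}
\item[(i)] If the condition fails, then on every simple graph of bounded degree a ball of coefficients, of radius independent of $n$, is compatible with one and the same law of the data (Theorem~\ref{thm:lower}).
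\item[(ii)] If it holds, $v^*$ can be estimated at rate $N^{-1/2}$ on sparse expanders, uniformly over bounded utilities (Theorem~\ref{thm:upper}). This is the main result. It also covers finite logistic mixtures with unknown atoms and weights.
\item[(iii)] Consequently, consistency on some bounded-degree design is equivalent to the parametric rate on random designs of large constant degree (Theorem~\ref{thm:random}).
\end{itemize}

The estimator is an iteration with two properties. Applied to the winning probabilities, it converges to $v^*$ exactly. As a function of any single outcome, it is almost affine, so replacing probabilities by outcomes creates almost no bias.

Several ingredients have precedents. The one-vertex step in Theorem~\ref{thm:lower} adapts the mixing argument of \cite{cham}, and the positivity argument that joins these steps is the Dobrushin-type induction described in \cite{ss}. The use of distinct neighbors to keep a recursion multilinear is familiar from belief propagation and path-counting estimators for block models \cite{mass,mns}.

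\subsection{Organization}

Section~\ref{sec:method} describes the models and designs, and Section~\ref{sec:ident} gives the impossibility result. Section~\ref{sec:est} constructs the algorithm. Sections~\ref{sec:cons} and~\ref{sec:random} give its guarantees on deterministic and random graphs. All proofs are in the supplementary sections.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm or cardinality, $\|\cdot\|_{\rm op}$ for the operator norm, and $\nabla$ for a Jacobian. For an array $M=(M_i)_{i\in[n]}$, let $\av M=n^{-1}\sum_iM_i$ and $\|M\|^2=n^{-1}\sum_i|M_i|^2$. A single vector is identified with the constant array. The link acts coordinatewise on vectors, and $\one$ is the all-ones vector. Analytic means real analytic. We often use that a nonzero analytic function has a null zero set, which is discrete in dimension one.

\section{Methodology}\label{sec:method}

\subsection{Comparison models with dynamic covariates}

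Let $\HH$ be a simple graph on $[n]$ with $N$ edges. The outcomes $Y_{ij}=1-Y_{ji}$, indicating $i\succ j$, are independent across edges and follow \eqref{model}.

\begin{assumption}[Link]\label{ass:link}
$F$ is analytic on $\R$, $F'>0$, $F(-x)=1-F(x)$, and $F(x)\to1$ as $x\to\infty$.
\end{assumption}

\begin{example}[Unobserved dynamic covariates]\label{ex:latent}
Add unobserved, bounded, i.i.d.\ terms to the log scores of pairwise PlusDC, one for each object in each comparison. The observed outcomes follow \eqref{model} with
\[
F_\mu(x)=\int\sigma(x+\omega)\,\mu(d\omega),
\]
where $\mu$ is the law of the difference of two such terms. It is symmetric and compactly supported, and its support is finite exactly when the unobserved terms take finitely many values.
\end{example}

\begin{definition}[Differenceable link]\label{def:diff}
$F$ is \emph{differenceable} if, for some $T$ and every $b\in\R^T$, the $2^T$ functions
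\[
x\mapsto\prod_{t\in I}F(x+b_t),\qquad I\subseteq[T],
\]
are linearly dependent.
\end{definition}

Equivalently, an object that meets $T$ opponents of known strength admits a nonzero statistic whose mean vanishes whatever its own utility.

\begin{proposition}\label{prop:ex}
Among links satisfying Assumption~\ref{ass:link}:
\begin{itemize}
\item[(i)] every ratio of exponential polynomials is differenceable;
\item[(ii)] $\Phi$ is not differenceable;
\item[(iii)] for symmetric, compactly supported $\mu$, the link $F_\mu$ is differenceable if and only if $\mu$ has finite support.
\end{itemize}
\end{proposition}

We consider two settings for the common parameter $\vt$.
\begin{itemize}
\item[(A)] $F$ is known and $\vt=v$.
\item[(B)] $F=F_\mu$, where $\mu$ is symmetric with a known number $L$ of atoms. Here $\vt=(v,\psi)$, and $\psi$ lists the positive atoms in increasing order and the free weights.
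\end{itemize}
In both, write the winning probability as $f(u_i-u_j,X_{ij},\vt)$. Fix $R>0$ and a compact parameter set $\Theta$ on which $v\ne0$. For given covariates $\mathcal X=\{X_{ij}\}$, the minimax risk is
\[
\mathcal R(\HH,\mathcal X)=\inf_{\widehat\vt}\ \sup_{\|u^*\|_\infty\le R,\ \vt^*\in\Theta}\E|\widehat\vt-\vt^*|^2 .
\]
The utilities may thus depend arbitrarily on the graph and covariates. Requiring $\one^\top u^*=0$ would affect only the constants below.

\subsection{Comparison graphs}

\begin{definition}[Sparse expander]\label{def:exp}
A simple graph on $[n]$ with adjacency matrix $A$ is a \emph{$(\Delta,\gamma)$-sparse expander} if its degrees are at most $2\Delta$,
\[
\|A-(\Delta/n)\one\one^\top\|_{\rm op}\le\gamma\Delta,
\]
and for each $s\ge3$ it has at most $n^{1/200}(2\Delta)^s$ cycles of length $s$.
\end{definition}

\begin{assumption}[Covariates]\label{ass:cov}
The vectors $X_{ij}$, $i<j$, are i.i.d., independently of the graph, from a symmetric, compactly supported law $\nu$ with a Lebesgue density.
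\end{assumption}

Estimators may depend on $\nu$, $R$, $\Theta$ and $\Delta$.

\section{Model identifiability}\label{sec:ident}

The rank condition of \cite[Proposition~1]{dong} makes $(u^*,v^*)$ identifiable under any known strictly increasing link. For estimation one must also separate mixtures over the utilities. This can fail on every design of bounded degree.

\begin{theorem}[Observational equivalence]\label{thm:lower}
Suppose $F$ satisfies Assumption~\ref{ass:link} and is not differenceable. For all $\Delta,B,R>0$ there is $\delta>0$ with the following property. Take any simple graph with degrees at most $\Delta$, any covariates with $|X_{ij}|\le B$, and any $|v|\le B$. Then there are probability measures $\varpi_{v'}$ on $[-R,R]^n$, for $|v'-v|\le\delta$, such that the law
\[
\int\P_{u,v'}\,\varpi_{v'}(du)
\]
of the outcomes does not depend on $v'$. In particular, in setting {\rm(A)}, $\mathcal R(\HH,\mathcal X)\ge\delta^2$ whenever $\Theta$ contains this ball.
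\end{theorem}

The conclusion persists when $\delta$ is decreased. By Proposition~\ref{prop:ex}, it applies to the Thurstone model, and to pairwise PlusDC with an arbitrarily small continuous unobserved covariate.

\section{Parameter estimation}\label{sec:est}

Throughout this section, Assumptions~\ref{ass:link} and~\ref{ass:cov} hold, and we are in setting (A) with a differenceable link or in setting (B).

\subsection{Reconstructing and null kernels}

Each object will carry a message in $\R^q$ that represents its utility up to a scalar factor. An \emph{input} is a triple $(x,y,m)$ consisting of a covariate, an outcome or its mean, and an opponent's message. A \emph{kernel} is a vector-valued multilinear function of the features
\[
z_t=\varphi(x_t,\vt)\otimes(1,y_t)\otimes(1,m_t),\qquad t\in[k],
\]
of $k$ inputs, where $\varphi$ is an analytic vector function with first coordinate $1$. Products of kernels on disjoint groups of inputs are again kernels.

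Given a curve $w:\R\to\R^q\setminus\{0\}$, call the inputs \emph{exact} for $(u,\vt)$ if
\[
y_t=f(u-u_t,x_t,\vt),\qquad m_t\in\R\,w(u_t),\qquad t\in[k],
\]
for some real numbers $u_t$. A kernel is \emph{reconstructing} if its value at $\vt$ on such inputs always lies in $\R\,w(u)$. It is \emph{null} if this value is always zero. For the logistic link, $w(u)=(1,e^u)$ admits the reconstructing kernel $((1-y)e^{x^\top v}m^{(0)},\,y\,m^{(1)})$. Other links need several opponents at once.

\begin{proposition}[Existence of kernels]\label{prop:basic}
For each $\vt_0\in\Theta$ there are an analytic curve $w$, a reconstructing kernel $Q_0$ and a null kernel $S_0$ with the following property. For all $s$ outside a discrete set, at $\vt=\vt_0$ and the inputs $(X_t,f(0,X_t,\vt_0),w(s))$ with $X_t$ i.i.d.\ from $\nu$:
\begin{itemize}
\item[(i)] $Q_0\ne0$ with positive probability;
\item[(ii)] for every $\delta\ne0$, $(\nabla_\vt S_0)\delta\ne0$ with positive probability.
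\end{itemize}
\end{proposition}

Fix $\vt_0$. For a kernel $K$, let $\overline K(m,\vt)$ be its expectation at the inputs $(X_t,f(0,X_t,\vt_0),m)$. Let $Z\subseteq\R^q$ be the Zariski closure of $\{\kappa w(s):\kappa,s\in\R\}$, that is, the common zero set of all polynomials vanishing there.

\begin{proposition}[Normalization]\label{prop:norm}
After shifting and rescaling $w$, the vector $\mo=w(0)$ has norm one and is a nonsingular point of $Z$. Let $\Pi$ be the orthogonal projection onto $T_{\mo}Z\cap\mo^\perp$. There are a reconstructing kernel $Q$ and a null kernel $S$ such that:
\begin{itemize}
\item[(i)] for $\vt$ near $\vt_0$, the mean of $Q$ has norm at most one under any i.i.d.\ inputs with $x\in\operatorname{supp}\nu$, $y\in[0,1]$ and $|m|\le3$;
\item[(ii)] at $(\mo,\vt_0)$, we have $(\nabla_m\overline Q)\mo=0$ and $\mo^\top\nabla\overline Q=0$;
\item[(iii)] the map $\overline G(m,\vt)=(\overline Q-m,\ \overline S,\ \Pi m)$ vanishes at $(\mo,\vt_0)$, and its Jacobian there has a left inverse $\Lambda$.
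\end{itemize}
\end{proposition}

\subsection{Message-passing algorithm}

Consider an orientation of a simple graph on $[n]$, with typical out-degree $D$. For a kernel $K$, messages $M=(M_i)$ and edge values $y=(y_{ij})$, define $K_i(M,\vt,y)$ as the average of $K$ over ordered tuples of \emph{distinct} out-neighbors $j$ of $i$, with inputs $(X_{ij},y_{ij},M_j)$. Put $K_i=0$ if $i$ has out-degree below $D/2$. Write $K_\bullet=(K_i)_{i\in[n]}$.

Use a common $\varphi$ for $Q$ and $S$, and set
\[
\zeta(x,y)=\big(\varphi(x,\vt_0),\nabla_\vt\varphi(x,\vt_0)\big)\otimes(1,y),\qquad
\overline\zeta=\E\,\zeta(X,f(0,X,\vt_0)).
\]
An array $y$ with entries in $[0,1]$ is \emph{$\e$-balanced} if
\begin{equation}\label{bal}
\Big|\sum_{i\in I,\ j\in J,\ i\to j}\zeta(X_{ij},y_{ij})-\frac Dn|I||J|\,\overline\zeta\Big|\le\e nD
\qquad\text{for all }I,J\subseteq[n].
\end{equation}

\begin{algo}\label{alg}
Given $\vt_0,D,\e$ and a depth $\ell$, return $\vt_0$ if $Y$ is not $\e$-balanced. Otherwise start from $(M,\vt)=(\mo,\vt_0)$, repeat the following update $\ell$ times with $y=Y$, and return the last $\vt$:
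\begin{equation}\label{update}
\begin{aligned}
(m^+,\vt^+)&=(\av M,\vt)-\Lambda\big(\av{Q_\bullet}-\av M,\ \av{S_\bullet},\ \Pi\av M\big),\\
M_i^+&=Q_i-\av{Q_\bullet}+m^+ .
\end{aligned}
\end{equation}
\end{algo}

The first line is a Newton step for the common parameter and the average message. The second updates the deviations of the messages from their average.

\section{Root-$N$ consistency}\label{sec:cons}

We first state the guarantee for objects of nearly equal strength.

\begin{proposition}[Local guarantee]\label{prop:local}
For each $\vt_0\in\Theta$ there are $\e,\lambda\in(0,1)$ and $C$ with the following property. Suppose an oriented simple graph with undirected adjacency matrix $A$, and fixed covariates in $\operatorname{supp}\nu$, satisfy:
\begin{itemize}
\item[(L1)] $D\ge\e^{-3}$, all degrees are at most $16D$, and $\|A/(4D)-\one\one^\top/n\|_{\rm op}\le\e$;
\item[(L2)] for each $s$ there are at most $n^{1/50}(16D)^s$ undirected cycles of length $s$;
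\item[(L3)] $\|u^*\|\le\e^2$, $|\vt^*-\vt_0|\le\e^2$, and $(f(0,X_{ij},\vt_0))$ is $\e^2$-balanced.
\end{itemize}
Then Algorithm~\ref{alg} with $\ell=\lceil\log n/\log(1/\lambda)\rceil$ satisfies $\E|\widehat\vt-\vt^*|^2\le C/(nD)$ for $n\ge n_0(D)$.
\end{proposition}

In general, we use half of the edges to compute a rough estimate. It selects $\vt_0$ and a constant fraction of the objects with similar utilities. Algorithm~\ref{alg} is then run on the remaining comparisons among these objects.

\begin{theorem}[Parametric rate at bounded degree]\label{thm:upper}
Let Assumptions~\ref{ass:link} and~\ref{ass:cov} hold, in setting {\rm(A)} with a differenceable link or in setting {\rm(B)}. There are $\gamma,C>0$, depending only on the model, $\nu$, $R$ and $\Theta$, such that the following holds for every $\Delta\ge1/\gamma$ and $n\ge n_0(\Delta)$. For every $(\Delta,\gamma)$-sparse expander $\HH$, with probability at least $1-e^{-n}$ over the covariates,
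\[
\mathcal R(\HH,\mathcal X)\le\frac{C}{n\Delta}\le\frac CN .
\]
\end{theorem}

This is the rate that would be available if the utilities were known.

\begin{remark}
In PlusDC with multiple comparisons and the unobserved terms of Example~\ref{ex:latent}, the relative order of two members of a hyperedge follows \eqref{model}. Theorem~\ref{thm:upper} therefore applies to such data whenever one pair per hyperedge can be retained so as to satisfy its hypotheses.
\end{remark}

\section{Root-$N$ consistency under random designs}\label{sec:random}

Let $\HH_{n,\Delta}$ be the Erd\H{o}s--R\'enyi graph $G(n,\Delta/n)$ after deleting all edges at vertices of degree above $2\Delta$.

\begin{theorem}[Dichotomy]\label{thm:random}
In setting {\rm(A)}, let Assumption~\ref{ass:link} hold and let $\Theta$ be a closed ball of positive radius not containing the origin. The following are equivalent.
\begin{itemize}
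\item[(i)] $F$ is differenceable.
\item[(ii)] $\mathcal R\to0$ along some sequence of simple graphs with bounded degrees and bounded covariates.
\item[(iii)] Under Assumption~\ref{ass:cov}, there is $C$ such that for every sufficiently large fixed $\Delta$, with probability tending to one, $\mathcal R(\HH_{n,\Delta},\mathcal X)\le C/(n\Delta)$.
\end{itemize}
The bound in {\rm(iii)} then also holds for $G(n,\Delta/n)$. In Example~\ref{ex:latent}, these statements hold exactly when the unobserved covariate takes finitely many values.
\end{theorem}

\section{Discussion}

Whether a covariate effect can be estimated at bounded degree is decided by the link. When it can, neither short cycles nor a sufficient statistic is needed to attain the parametric rate.

The constants in both directions are not explicit, and we do not claim that the estimator is practical or efficient. The positive result excludes $v^*=0$ and requires continuous covariates. The negative result concerns paired comparisons on simple graphs. We leave open the smallest sufficient degree, the construction of confidence intervals, and unobserved covariates that are correlated with the observed ones.

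\appendix
\section*{Supplementary}

\section{Model identifiability}

For $y\in\R^k$, let $\pi(y)=\bigotimes_t(1-y_t,y_t)$, and put $P(b)=\pi(F(b))$. The coordinates of $x\mapsto P(b+x\one)$ are related to the products in Definition~\ref{def:diff} by an invertible linear map. Let $\mathcal D_k$ be the set of $b\in\R^k$ for which they are dependent. By analyticity, dependence on $\R$ is equivalent to dependence on any interval. Hence $\mathcal D_k$ is the zero set of the analytic function
\[
b\mapsto\det\int_0^1P(b+x\one)P(b+x\one)^\top dx .
\]
It is closed, invariant under adding multiples of $\one$, and either null or all of $\R^k$.

\subsection{Two preliminary facts}\label{sec:prelim}

\begin{lemma}\label{lem:step}
Let $\mathcal W$ be a finite-dimensional space of analytic functions on $\R$. Suppose $g_k\beta_k=\alpha_k$, where $g_k>0$, $\alpha_k,\beta_k\in\mathcal W$ and $\beta_k\not\equiv0$. Then one cannot have both $g_k\to0$ pointwise on $(-\infty,0)$ and $\liminf g_k>0$ pointwise on $(0,\infty)$.
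\end{lemma}
\begin{proof}
Normalize $(\alpha_k,\beta_k)$ in $\mathcal W^2$ and take a subsequential limit $(\alpha,\beta)\ne0$. The first condition gives $\alpha=0$ on $(-\infty,0)$, hence everywhere. The second then gives $\beta=0$ on $(0,\infty)$, hence everywhere.
\end{proof}

The second fact is an addition formula. Let $F$ be differenceable and let $T\ge2$ be minimal in Definition~\ref{def:diff}. For $b\in\R^T$ put $\mathcal L(b)=\operatorname{span}\{P(b+x\one):x\in\R\}$, and let $r=\max_b\dim\mathcal L(b)<2^T$. Choose $\xi_1,\dots,\xi_r$ such that
\[
\Omega(b)=P(b+\xi_1\one)\wedge\dots\wedge P(b+\xi_r\one)\not\equiv0 .
\]
Then
\begin{equation}\label{wedge}
P(b+x\one)\wedge\Omega(b)=0\qquad\text{for all }x,b .
\end{equation}
The vectors $\pi(y)$ span $\R^{2^T}$, so some coordinate of $\pi(y)\wedge\Omega(b)$ is not identically zero. Write it as $y_Th_1(y';b)-h_0(y';b)$, where a prime denotes the first $T-1$ coordinates. Put $\beta(x,b)=h_1(F(b'+x\one);b)$ and $\alpha(x,b)=h_0(F(b'+x\one);b)$. By \eqref{wedge},
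\begin{equation}\label{add}
F(x+c)\,\beta(x,b',c)=\alpha(x,b',c).
\end{equation}
Here $\beta\not\equiv0$. Otherwise $\alpha\equiv0$ too, so all coefficients of the multi-affine polynomials $h_0,h_1$ would vanish for $b'\notin\mathcal D_{T-1}$. This set of $b'$ is dense by minimality of $T$, a contradiction.

Fix $b^\circ\in\R^{T-1}$ such that
\begin{equation}\label{generic}
\beta(\cdot,b^\circ,\cdot)\not\equiv0
\qquad\text{and}\qquad
\beta(\cdot,\cdot,b^\circ_j)\not\equiv0\quad\text{for all }j<T .
\end{equation}
Almost every $b^\circ$ qualifies. For each $c$, the functions $\alpha(\cdot,b^\circ,c)$ and $\beta(\cdot,b^\circ,c)$ are multi-affine polynomials in the $F(\cdot+b_j^\circ)$, with coefficients analytic in $c$. The second is nonzero for all $c$ outside a discrete set.

\subsection{Proof of Proposition~\ref{prop:ex}}

(i) Write $F=g/h$, where $g,h$ lie in a translation-invariant space of dimension $k$. After multiplication by $\prod_th(x+b_t)$, all the products in Definition~\ref{def:diff} lie in a space of dimension at most $(T+1)^k$. This is less than $2^T$ for large $T$.

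(ii) If $\Phi$ were differenceable, \eqref{add} and Lemma~\ref{lem:step} would apply to $g_k(x)=\Phi(x+c_k)/\Phi(c_k)$ for suitable $c_k\to-\infty$. But $g_k(x)\to0$ for $x<0$, and $g_k(x)\ge1$ for $x>0$.

(iii) Finite support is covered by (i). Conversely, $g(z)=\int z(z+e^{-\omega})^{-1}\mu(d\omega)$ satisfies $g(e^x)=F_\mu(x)$. It is holomorphic on the Riemann sphere outside a compact set $I\subset(-\infty,0)$. As functions of $z=e^x$, both $\alpha(x,b^\circ,c)$ and $\beta(x,b^\circ,c)$ are holomorphic outside $I'=\bigcup_je^{-b_j^\circ}I$. Choose $c$ with $\beta(\cdot,b^\circ,c)\not\equiv0$ and $e^{-c}I\cap I'=\emptyset$. By the identity theorem, \eqref{add} extends $g(e^cz)$ meromorphically across $e^{-c}I$. So $g$ is rational, and Stieltjes inversion shows that $\mu$ has finite support. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Every $\mathcal D_k$ is now null. Constants depend only on $F,\Delta,B,R$, and we may assume $\Delta\ge1$. Distances to $\mathcal D_k$ are in the sup norm.

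\medskip\noindent\underline{Step I}: a generic box of utilities.
Draw $u_j^\circ$ independently and uniformly from $[-R/2,R/2]$. At a vertex $i$ of degree $k$, the vector $(X_{ij}^\top v-u_j^\circ)_{j\sim i}$ has a bounded density on a fixed cube, because the graph is simple. The probability that it lies within $3\eta$ of $\mathcal D_k$ thus tends to zero with $\eta$, uniformly over designs. Each of these events is mutually independent of all but at most $\Delta^2$ others. By the Lov\'asz local lemma, for a constant $\eta\in(0,R/2]$ there is $u^\circ$ for which none occurs. Let $I_i=[u_i^\circ-\eta,u_i^\circ+\eta]$. All integrals below use the uniform probability measures on these intervals.

\medskip\noindent\underline{Step II}: changing one vertex at a time.
Let $|v'-v|\le\delta\le\eta/B$. Let $\P_u^{(i)}$ be the law that uses $v'$ on edges with an endpoint in $\{1,\dots,i\}$ and $v$ on all other edges. Fix $u_j\in I_j$ for $j\ne i$. Under $\P_u^{(i-1)}$ and $\P_u^{(i)}$, the outcomes at $i$ have laws $P(b+u_i\one)$ and $P(\tilde b+u_i\one)$, and the other outcomes have the same law. Here $\|b-\tilde b\|_\infty\le B\delta$, and $\tilde b$ is at distance at least $\eta$ from $\mathcal D_k$. By compactness,
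\[
\Sigma=\int_{I_i}P(\tilde b+z\one)P(\tilde b+z\one)^\top dz
\]
has a uniformly bounded inverse. The function
\[
h_i(z,x)=P(\tilde b+z\one)^\top\Sigma^{-1}\{P(b+x\one)-P(\tilde b+x\one)\}
\]
therefore satisfies $|h_i|\le C\delta$ and
\[
\int_{I_i}P(\tilde b+z\one)h_i(z,x)\,dz=P(b+x\one)-P(\tilde b+x\one).
\]
It depends on the other utilities only through the neighbors of $i$. Define
\[
(H_ig)(u)=\int_{I_i}h_i(u_i,x)\,g(u_1,\dots,u_{i-1},x,u_{i+1},\dots,u_n)\,dx,
\]
with $H_i=0$ at isolated vertices. For bounded $g$, we obtain $\int\P_u^{(i)}(g+H_ig)\,du=\int\P_u^{(i-1)}g\,du$. Hence $g_*=(\mathrm{Id}+H_n)\cdots(\mathrm{Id}+H_1)1$ satisfies
\[
\int\P_{u,v'}\,g_*(u)\,du=\int\P_{u,v}\,du .
\]
Summing over outcomes gives $\int g_*=1$. It remains to prove $g_*\ge0$.

\medskip\noindent\underline{Step III}: positivity.
For $J\subseteq[n]$, let $g_J$ be obtained by applying the $H_i$, $i\in J$, to $1$ in increasing order of $i$. Then $g_*=\sum_Jg_J$ and $|g_J|\le(C\delta)^{|J|}$. The function $g_J$ depends only on the coordinates in $J^+$, the union of $J$ and its neighbors. Also, $H_i$ commutes with multiplication by functions not involving $u_i$. By induction on $|J|$, $g_J$ therefore factors over the connected components of $J$.

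Fix $u$ and put $\Xi(U)=\sum_{J\subseteq U}g_J(u)$. For $i\in U$,
\[
\Xi(U)=\Xi(U\setminus\{i\})+\sum_{\substack{i\in J\subseteq U\\ J\text{ connected}}}g_J(u)\,\Xi(U\setminus J^+).
\]
We show by induction on $|U|$ that $\Xi(U)\ge\frac12\Xi(U\setminus\{i\})>0$, starting from $\Xi(\emptyset)=1$. The induction hypothesis gives $0<\Xi(U\setminus J^+)\le2^{(\Delta+1)|J|}\,\Xi(U\setminus\{i\})$. At most $\Delta^{2s}$ connected sets of size $s$ contain $i$. So the last sum is at most
\[
\Xi(U\setminus\{i\})\sum_{s\ge1}(C\delta\Delta^22^{\Delta+1})^s\le\tfrac12\Xi(U\setminus\{i\})
\]
in absolute value, once $\delta$ is small. Thus $g_*>0$, and we take $\varpi_{v'}(du)=g_*(u)\,du$. The risk bound follows by comparing two antipodal values of $v'$. \qed

\section{Construction of the kernels}

\subsection{Proof of Proposition~\ref{prop:basic} in setting (A)}

We use the notation of Section~\ref{sec:prelim} and write $a_t=x_t^\top v$. Define
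\[
w(u)=\Big(\prod_{j<T}F(u+b_j^\circ)^{k_j}\Big)_{k\in\{0,\dots,r\}^{T-1}},\qquad
\omega(u,a)=\prod_{l\le r}\beta(u,b^\circ,-a-\xi_l).
\]
Since $F(a-u+\xi_l)=1-F(u-a-\xi_l)$, formula \eqref{add} shows that for every $I\subseteq[r]$,
\begin{equation}\label{lift}
\omega(u,a)\prod_{l\in I}F(a-u+\xi_l)=\varphi_I(a)^\top w(u)
\end{equation}
for an analytic vector $\varphi_I$.

\medskip\noindent\underline{Step I}: the kernels.
Each coordinate of $\Omega(b)$ is a multi-affine polynomial in the $rT$ numbers $F(b_t+\xi_l)$. Put $b_t=a_t-u_t$. By \eqref{lift}, the expression $\prod_t\omega(u_t,a_t)\cdot\pi(y)\wedge\Omega(b)$ can be written as a multilinear function of $w(u_1),\dots,w(u_T)$. Replacing $w(u_t)$ by $m_t$ gives a kernel $S_0$, which is null by \eqref{wedge}.

Apply the same procedure to $h_0$ and $h_1$, using $T-1$ inputs and fixing $b_T=b_j^\circ$. This gives scalar kernels $A_j,B_j$ with $A_j=F(u+b_j^\circ)B_j$ on exact inputs. Take $r$ copies of each pair $(A_j,B_j)$, with different copies on disjoint groups of inputs, and set
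\[
Q_0=\Big(\prod_{j<T}\ \prod_{l\le k_j}A_j^{(l)}\prod_{k_j<l\le r}B_j^{(l)}\Big)_{k}.
\]
On exact inputs, $Q_0=\big(\prod_{j,l}B_j^{(l)}\big)w(u)$. So $Q_0$ is reconstructing.

At the inputs in the proposition, $B_j=\beta(s,a'-s\one,b_j^\circ)\prod_{t<T}\omega(s,a_t)$. By \eqref{generic}, this is a nonzero analytic function of $(s,a')$. Since $v_0\ne0$, each $a_t$ has a density. This proves (i).

\medskip\noindent\underline{Step II}: a nondegeneracy property.
We claim that
\begin{equation}\label{scale}
\Psi(s,a)=(\nabla P(a)\,a)\wedge\Omega(a-s\one)\not\equiv0 .
\end{equation}
Suppose not. Whenever $\Omega(b)\ne0$, we then have $\nabla P(b+s\one)(b+s\one)\in\mathcal L(b)$ for all $s$. Also $\nabla P(b+s\one)\one\in\mathcal L(b)$, since it is the derivative of a curve in $\mathcal L(b)$. Thus $\nabla P(b+s\one)b\in\mathcal L(b)$.

Apply this to $\tau b$ for $\tau$ near $1$. The basis vectors $P(\tau b+\xi_l\one)$ of $\mathcal L(\tau b)$ have their $\tau$-derivatives in $\mathcal L(\tau b)$, so this space is constant in $\tau$. By analyticity, $P(\tau b+x\one)\wedge\Omega(b)=0$ for all $\tau,x,b$. Taking $b=(b^\circ,c)$ gives
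\[
F(x+\tau c)\,h_1\big(F(\tau b^\circ+x\one);b^\circ,c\big)=h_0\big(F(\tau b^\circ+x\one);b^\circ,c\big).
\]
As functions of $c$, the terms $h_0$ and $h_1$ lie in a fixed finite-dimensional space of analytic functions. The term $h_1$ is analytic in $(x,\tau,c)$ and, by \eqref{generic}, is not identically zero at $\tau=1$. So there are $x_k\in[0,1]$ and $\tau_k\to\infty$ at which it is a nonzero function of $c$. Since $F(x_k+\tau_kc)$ tends to $0$ for $c<0$ and to $1$ for $c>0$, this contradicts Lemma~\ref{lem:step}.

\medskip\noindent\underline{Step III}: proof of (ii).
At $m_t=w(s)$ and $y_t=F(x_t^\top v)$, the kernel $S_0$ vanishes for all $v$. Differentiating this identity gives
\[
(\nabla_vS_0)\delta=-\prod_t\omega(s,a_t)\cdot(\nabla P(a)\,c)\wedge\Omega(a-s\one),\qquad c_t=x_t^\top\delta .
\]
Choose $\bar x$ with $\bar x^\top v_0=1$ and $\bar x^\top\delta\ne0$, and take $x_t=a_t\bar x$. The right side becomes a nonzero multiple of $\prod_t\omega(s,a_t)\Psi(s,a)$. By \eqref{scale}, this is a nonzero function of $a$ for all $s$ outside a discrete set that does not depend on $\delta$. Thus $(\nabla_vS_0)\delta$ is a nonzero analytic function of the covariates, and is nonzero almost surely. \qed

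\subsection{Proof of Proposition~\ref{prop:basic} in setting (B)}

Write $F_\mu(a)=\sum_{k=0}^L\alpha_ke^{ka}\big/\sum_{k=0}^L\beta_ke^{ka}$, with denominator $\prod_l(1+e^{a+\omega_l})$, where the $\omega_l$ are the atoms. The two polynomials in $e^a$ are coprime, and all $\beta_k>0$. Put $w(u)=(e^{ku})_{k=0}^L$ and
\[
c(x,y,m)=\big((y\beta_k-\alpha_k)\,e^{kx^\top v}\,m^{(L-k)}\big)_{k=0}^L .
\]
On an exact input, $c^\top w(u)=0$. The generalized cross product $Q_0$ of $L$ such vectors is therefore reconstructing. With a second copy $Q_0'$ on disjoint inputs, the kernel
\[
S_0=\big(Q_{0,k}Q'_{0,l-1}-Q_{0,k-1}Q'_{0,l}\big)_{1\le k,l\le L}
\]
is null.

Consider the inputs in the proposition. If $(\eta_ke^{ks})_k$ is orthogonal to $c$ for all $x$, then $F_\mu(a)\sum\eta_k\beta_ke^{ka}=\sum\eta_k\alpha_ke^{ka}$. Coprimality forces $\eta$ to be constant. The vectors $c$ thus span a hyperplane, and $Q_0\ne0$ almost surely by analyticity.

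Suppose $(\nabla_\vt S_0)\delta=0$ almost surely. Write the derivatives of $Q_0,Q_0'$ in direction $\delta$ as $(\eta_kQ_{0,k})_k$ and $(\eta_k'Q'_{0,k})_k$. Then $\eta_k-\eta_{k-1}=\eta_l'-\eta'_{l-1}$ for all $k,l$. By independence of the two groups, the common value is a constant $\varrho$. Differentiating the identity $c^\top Q_0=0$ for the first input gives
\[
\nabla_\vt f(0,x,\vt_0)\delta+\varrho F_\mu'(x^\top v_0)=0
\]
almost surely, hence for all $x$. The first term is odd in $x$ and the second is even, so both vanish.

Write $\delta=(\delta_v,\delta_\psi)$. The vanishing of the first term shows that the linear function $x^\top\delta_v$ is rational in $e^{x^\top v_0}$, so $\delta_v=0$. The functions $\sigma(\cdot+\omega_l)$ and $\sigma'(\cdot+\omega_l)$ are linearly independent, as their poles show. Hence $\delta_\psi=0$. \qed

\subsection{Proof of Proposition~\ref{prop:norm}}

The cone $Z$ is irreducible, being the Zariski closure of an analytic image of $\R^2$. Its singular points form a proper algebraic subset. Near any other point, $Z$ is a smooth manifold whose tangent space is the common kernel of the gradients of the polynomials vanishing on $Z$ \cite[Section~3.3]{bcr}. The singular set is a cone, so $w(s)$ is nonsingular for all $s$ outside a discrete set. Choose such an $s$ for which Proposition~\ref{prop:basic} also applies, and replace $w$ by $w(s+\cdot)/|w(s)|$. The kernels remain reconstructing and null, since the probabilities involve only utility differences.

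At $\vt_0$ and the inputs $(x_t,f(0,x_t,\vt_0),\mo)$, write $Q_0=\kappa(x)\mo$ and $\Gamma(x)=\nabla_\vt S_0$. Both $\kappa$ and $\Gamma$ are finite sums of products of analytic functions of single covariates. Hence
\[
Q_1=\kappa(x)Q_0/\E\kappa^2,\qquad S_1=\Gamma(x)^\top S_0
\]
are a reconstructing and a null kernel. At $(\mo,\vt_0)$, we have $\overline Q_1=\mo$, and $\nabla_\vt\overline S_1=\E\Gamma^\top\Gamma$ is positive definite.

Choose an integer $h\ge1$ with $|Q_1|^2\le2h+1$ on the inputs in (i). Using copies on disjoint groups, define the reconstructing kernel
\[
Q=Q_1^{(0)}\prod_{l=1}^h\Big(1+\frac{1-Q_1^{(2l-1)\top}Q_1^{(2l)}}{2h}\Big).
\]
If $Q_1$ has mean $z$ under i.i.d.\ inputs, then $Q$ has mean
\[
\chi(z)=z\Big(1+\frac{1-|z|^2}{2h}\Big)^h,\qquad|\chi(z)|\le|z|e^{(1-|z|^2)/2}\le1 .
\]
This proves (i). Moreover, $\chi(\mo)=\mo$ and $\nabla\chi(\mo)=I-\mo\mo^\top$. Since $\overline Q_1(\cdot,\vt_0)$ maps $\R\mo$ into itself, (ii) follows.

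Let $g=(g_1,g_2,\dots)$ be finitely many homogeneous generators of the ideal of $Z$. Evaluate their polarizations on disjoint copies of $Q$ to obtain a kernel $S_2$. On exact inputs all copies are multiples of the same $w(u)$, so $S_2$ is null. Also $\overline S_2=g(\overline Q)$. Put $S=(S_1,S_2)$, so that $\overline G(\mo,\vt_0)=0$.

Suppose $\nabla\overline G$ annihilates $(\delta m,\delta\vt)$. The first component of $\overline G$ gives $\nabla\overline Q(\delta m,\delta\vt)=\delta m$, and hence $\delta m\perp\mo$. The component $\overline S_2$ then gives $\delta m\in T_{\mo}Z$. So $\delta m=\Pi\delta m=0$. Finally, $\overline S_1$ gives $\delta\vt=0$. \qed

\section{Root-$N$ consistency}

\subsection{Proof of Proposition~\ref{prop:local}}

Put $\e=\rho^3$, where $\rho$ will be small. Constants $C$ depend only on the model, $\nu$ and the kernels at $\vt_0$, and not on $\rho,D,n$. Let $p=\E Y$. By (L3) and the degree bound, $p$ is $C\e^2$-balanced, hence $\e/4$-balanced. Equip states with the norm $\|M\|+|\vt|$, and define the convex set
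\[
\mathcal C=\{(M,\vt):\ \max_i|M_i|\le3,\ \ \|M-\mo\|+|\vt-\vt_0|\le\rho\}.
\]
Below, $\nabla\overline K$ is always evaluated at $(\mo,\vt_0)$.

\begin{lemma}[Linearization]\label{lem:lin}
Let $K\in\{Q,S\}$ and let $y$ be $\e$-balanced. Then $\|K_\bullet(\mo,\vt_0,y)-\overline K(\mo,\vt_0)\|\le C\rho^{3/2}$. At every point of $\mathcal C$,
\begin{align*}
\|\nabla_{M,\vt}K_\bullet(\delta M,\delta\vt)-\nabla\overline K(\av{\delta M},\delta\vt)\|&\le C\rho^{1/3}(\|\delta M\|+|\delta\vt|),\\
\|\nabla_yK_\bullet\,\delta y\|&\le C|\delta y|/\sqrt{nD}.
\end{align*}
\end{lemma}

\begin{proof}
Symmetrize $K$ as a $k$-linear map, which changes neither $K_i$ nor $\overline K$. Let $z_{ij}$ be the feature of the input $(X_{ij},y_{ij},M_j)$, let $\bar z$ be the population mean feature at $(\mo,\vt_0)$, and put
\[
r_i=\frac1D+\Big|\frac1D\sum_{j:i\to j}\zeta(X_{ij},y_{ij})-\overline\zeta\Big|+\frac1D\sum_{j:i\to j}|M_j-\mo|+|\vt-\vt_0| .
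\]
These numbers are bounded. Apply \eqref{bal} with $J=[n]$ and with $I$ the set where a given coordinate of the deviation has a given sign. Together with the degree bound, this gives $\av r\le C\rho$ on $\mathcal C$, and $\av r\le C\e$ at $(\mo,\vt_0)$.

The out-degree of $i$ is $D(1+O(r_i))$. The sums $D^{-1}\sum_jz_{ij}$ and $D^{-1}\sum_j\nabla_\vt z_{ij}$ are within $O(r_i)$ of their population values. Averages over tuples with and without repetition differ by $O(1/D)$. Therefore
\[
K_i=K(\bar z,\dots,\bar z)+O(r_i),\qquad
\frac{\partial K_i}{\partial z_{ij}}=\frac1D\{kK(\cdot,\bar z,\dots,\bar z)+O(r_i)\}.
\]
These also hold at vertices of out-degree below $D/2$, where $r_i\ge1/2$. Since $\|r\|^2\le C\av r$, they give the first assertion and the bound for the $\vt$-derivative. The bound for the $y$-derivative follows by Cauchy--Schwarz.

For the $M$-derivative, let $E_{ij}$ be a fixed entry of the block $\partial K_i/\partial M_j-n^{-1}\nabla_m\overline K$. The last display and \eqref{bal} give
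\[
|E_{ij}|\le C\Big(\frac{A_{ij}}{4D}+\frac1n\Big),\qquad
\Big|\sum_{i\in I,\,j\in J}E_{ij}\Big|\le C\rho n\quad\text{for all }I,J .
\]
Take $\|a\|=\|b\|=1$, and split each vector according to whether an entry exceeds $t$ in absolute value. By the second inequality, the two bounded parts contribute at most $Ct^2\rho$ to $n^{-1}|a^\top Eb|$. Each remaining part has mean absolute value at most $1/t$. By the first inequality and (L1), the terms involving such a part contribute at most $C(\e+1/t)$. Choose $t=\rho^{-1/3}$.
\end{proof}

\medskip\noindent\underline{Stage I}: contraction.
Let $y$ be $\e$-balanced. In the derivative of the first line of \eqref{update}, the leading terms from Lemma~\ref{lem:lin} cancel because $\Lambda\nabla\overline G=I$. In the derivative of $Q_i-\av{Q_\bullet}$, they cancel because they do not depend on $i$. So the update has Lipschitz constant $C\rho^{1/3}$ on $\mathcal C$. It moves $(\mo,\vt_0)$ by at most $C\rho^{3/2}$. Proposition~\ref{prop:norm}(i) gives $|Q_i|\le1+C/D\le2$, and $|m^+-\av{Q_\bullet}|\le C\rho\le1$.

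Hence, for any given $\lambda\le1/2$ and all small $\rho$, the update is a $\lambda$-contraction of $\mathcal C$ into itself. Let $\vt_\ell(y)$ be the parameter after $\ell$ updates. The chain rule and the last bound of Lemma~\ref{lem:lin} give
\begin{equation}\label{grad}
\sum_e|\partial_e\vt_\ell(y)|^2\le\frac C{nD},\qquad\partial_e=\partial/\partial y_e .
\end{equation}

\medskip\noindent\underline{Stage II}: an exact fixed point at $y=p$.
We find $(M^*,\vt^*)\in\mathcal C$ such that
\begin{equation}\label{fixed}
Q_\bullet(M^*,\vt^*,p)=M^*,\qquad S_\bullet(M^*,\vt^*,p)=0,\qquad\Pi\av{M^*}=0 .
\end{equation}
In this stage, $Q_\bullet$ and $S_\bullet$ are evaluated at $(\vt^*,p)$. Let $\tau_u(m)$ be the mean of $Q$ at $\vt^*$ and the inputs $(X_t,f(u,X_t,\vt^*),m)$. It is polynomial in $m$ and maps $\R w(s)$ into $\R w(u+s)$. Let $\mathcal Z$ be the Zariski closure of
\[
\big\{\big(\kappa w(s),\ (\kappa_iw(u_i^*+s))_{i\in[n]}\big):\ s,\kappa,\kappa_1,\dots,\kappa_n\in\R\big\},
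\]
and put $\mathcal Z_m=\{M:(m,M)\in\mathcal Z\}$. On the displayed set, all inputs at vertex $i$ are exact for $(u_i^*+s,\vt^*)$. Polynomial maps are continuous in the Zariski topology, so:
\begin{itemize}
\item[(a)] if $M\in\mathcal Z_m$, then $Q_\bullet(M)\in\mathcal Z_m$, $S_\bullet(M)=0$, and $M_i\wedge\tau_{u_i^*}(m)=0$ for every $i$;
\item[(b)] if $m\in Z$, then $\tau_0(m)\wedge m=0$, and $(\kappa_i\tau_{u_i^*}(m))_i\in\mathcal Z_m$ for all real $\kappa_i$.
\end{itemize}

Call $i$ \emph{typical} if $|u_i^*|\le\e$. By (L3), all but $\e^2n$ vertices are typical. Fix a unit vector $m\in Z$ with $|m-\mo|\le\rho/4$. For typical $i$, the vector $\tau_{u_i^*}(m)$ is within $C\e$ of $\tau_0(m)$, which is within $C\rho$ of $\mo$. By (b), its normalization $e_i$ satisfies $|e_i-m|\le C\e$. Consider the compact set
\[
\mathcal B_m=\{M\in\mathcal Z_m:\ \max_i|M_i|\le3,\ \|M-m\|\le\rho/2\}.
\]
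It contains the array equal to $e_i$ at typical vertices and zero elsewhere. Also $(M,\vt^*)\in\mathcal C$ for each $M\in\mathcal B_m$.

For $M\in\mathcal B_m$, Lemma~\ref{lem:lin} and $\mo^\top\nabla\overline Q=0$ give $\|\mo^\top Q_\bullet(M)-1\|\le C\rho^{4/3}$. At typical vertices, $Q_i(M)$ is a multiple of $e_i$ by (a), and $\mo^\top e_i=1+O(\rho^2)$. Hence
\begin{equation}\label{close}
\|Q_\bullet(M)-m\|\le C\rho^{4/3}\le\rho/8 ,
\end{equation}
so $Q_\bullet$ maps $\mathcal B_m$ into itself. For $M,M'\in\mathcal B_m$, the differences at typical vertices are multiples of $e_i$. By Cauchy--Schwarz on the other vertices, the part of $\av{M-M'}$ orthogonal to $\mo$ has norm at most $C\rho\|M-M'\|$. Since $(\nabla_m\overline Q)\mo=0$, Lemma~\ref{lem:lin} shows that $Q_\bullet$ is a contraction on $\mathcal B_m$.

Let $M(m)$ be its unique fixed point there. The map $m\mapsto M(m)$ is bounded and has a closed graph, so it is continuous. Near $\mo$, the unit vectors of $Z$ form a manifold with tangent space $\operatorname{range}\Pi$. For $\xi\in\operatorname{range}\Pi$ with $|\xi|\le\rho/8$, there is thus a continuous choice of unit $m(\xi)\in Z$ with $\Pi m(\xi)=\xi$ and $|m(\xi)-\mo|\le\rho/4$. By \eqref{close}, the map $\xi\mapsto\xi-\Pi\av{M(m(\xi))}$ sends this ball into itself. Brouwer's theorem and (a) now give \eqref{fixed}.

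The state $(M^*,\vt^*)$ is fixed by \eqref{update} at $y=p$. By Stage I,
\begin{equation}\label{pop}
|\vt_\ell(p)-\vt^*|\le\lambda^\ell\le1/n .
\end{equation}

\medskip\noindent\underline{Stage III}: second derivatives.
We show that there are numbers $b_e$ and a constant $C_1$ such that, for all $\e$-balanced $y$,
\begin{equation}\label{second}
|\partial_e^2\vt_\ell(y)|\le b_e,\qquad\sum_eb_e\le C_1^\ell\,n^{-49/50}.
\end{equation}
Let $W_{ij}=\mathbb I\{i\to j\}/D$, whose row and column sums are at most $16$. Fix $e=(o\to o')$, denote $\partial_e$ by a dot, and put
\[
\theta=\frac1{nD},\qquad g_i=\frac1D\sum_{s=0}^{\ell}(W^s)_{io},\qquad\iota_{ij}=\mathbb I\{(i,j)=e\}.
\]
All iterates lie in $\mathcal C$, and a feature is affine in each of $y_{ij}$ and $M_j$. Therefore
\begin{align*}
|\dot z_{ij}|&\le C(|\dot M_j|+|\dot\vt|+\iota_{ij}),\\
|\ddot z_{ij}|&\le C\{|\ddot M_j|+|\ddot\vt|+\iota_{ij}|\dot M_j|+|\dot\vt|(|\dot M_j|+|\dot\vt|+\iota_{ij})\}.
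\end{align*}
Because $K_i$ uses distinct neighbors,
\[
|\dot K_i|\le C\sum_jW_{ij}|\dot z_{ij}|,\qquad
|\ddot K_i|\le C\sum_jW_{ij}|\ddot z_{ij}|+C\sum_{j\ne j'}W_{ij}W_{ij'}|\dot z_{ij}||\dot z_{ij'}| .
\]
The update is linear in $(M,\vt,Q_\bullet,S_\bullet)$. Each step propagates a first derivative by one factor of $W$ or by averaging over all vertices. Induction thus gives, at all of the first $\ell$ steps,
\[
|\dot M_i|\le C^\ell(g_i+\theta),\qquad|\dot\vt|\le C^\ell\theta,\qquad\av g\le C^\ell\theta .
\]
Consequently $E_t=n^{-1}\sum_i|\ddot M_i|+|\ddot\vt|$, evaluated at step $t$, satisfies $E_0=0$ and $E_{t+1}\le CE_t+C^\ell a_e$, where
\[
a_e=\theta^2+\theta\Big(g_{o'}+\sum_jW_{oj}g_j\Big)+\frac1n\sum_i\sum_{j\ne j'}W_{ij}W_{ij'}g_jg_{j'} .
\]
We may take $b_e=C^\ell a_e$.

Sum $a_e$ over the at most $8nD$ edges. The first term contributes at most $8/(nD)$. The second counts closed directed walks. The third counts pairs of directed walks from $i$ to $o$ with different first steps; reversing one of them gives a closed walk based at $o$. Each edge has only one orientation, so none of these closed walks immediately retraces an edge. Let $c_k$ be the number of closed walks of length $k$ with that property in the undirected graph. Then
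\[
\sum_ea_e\le\frac{C\ell}n\Big(1+\sum_{k=1}^{2\ell+2}c_kD^{-k}\Big).
\]
In such a walk, a shortest segment with equal endpoints is a cycle. Choose its length, its position, the cycle, a starting vertex and direction on it, and the remaining steps. By (L1) and (L2), this gives $c_k\le2k^3n^{1/50}(16D)^k$, which proves \eqref{second}.

\medskip\noindent\underline{Stage IV}: bias and variance.
The constant $C_1\ge2$ does not depend on $\rho$. Choose $\lambda=C_1^{-100}$, and then choose $\rho$ small enough for the preceding stages. Then $\sum_eb_e\le C_1n^{-0.97}$.

Let $\widehat\vt(y)$ be the output of Algorithm~\ref{alg} on input $y$; it is always within $\rho$ of $\vt_0$. Order the edges, and let $Y^{(k)}$ agree with $Y$ on the first $k$ edges and with $p$ on the rest. Apply Hoeffding's inequality and a union bound over $k$ and the $4^n$ pairs $(I,J)$. Since $\e^2D\ge1/\e$ is large, all $Y^{(k)}$ are $\e/2$-balanced with probability at least $1-e^{-n}$. An $\e/2$-balanced array remains $\e$-balanced when one entry is moved within $[0,1]$.

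Replace the entries of $p$ by those of $Y$ one at a time. In Taylor's formula, the linear term has conditional mean zero and the remainder is at most $b_e$. Hence
\[
|\E\widehat\vt(Y)-\vt_\ell(p)|\le\sum_eb_e+CnDe^{-n}=O(n^{-0.97}).
\]
When $Y$ is $\e/2$-balanced, flipping $Y_e$ changes $\widehat\vt$ by at most $|\partial_e\vt_\ell(Y)|+b_e$. The Efron--Stein inequality and \eqref{grad} give
\[
\E|\widehat\vt-\E\widehat\vt|^2\le\frac C{nD}+2\sum_eb_e^2+CnDe^{-n}=\frac C{nD}+o(1/n).
\]
Together with \eqref{pop}, this completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Cover $\Theta$ by finitely many balls with centers $\vt_0$ and radii $\e(\vt_0)^2/2$, where $\e(\vt_0)$ comes from Proposition~\ref{prop:local}. Let $\e$ be the least of these finitely many values. Independently mark each edge as a pilot edge with probability $1/2$, or give it one of its two orientations with probability $1/4$ each.

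We use the following consequence of Hoeffding's inequality. Consider sums of at most $n\Delta$ independent, uniformly bounded edge terms. Suppose they are indexed by a set of size $e^{O(n)}$, or by $O(n)$ bounded coordinates in which each term is uniformly Lipschitz for the sup norm. For any fixed $\eta>0$ and all large $\Delta$, all the sums are within $\eta n\Delta$ of their means with probability at least $1-e^{-2n}$. In the second case, one first passes to a net of size $e^{O(n)}$.

\medskip\noindent\underline{Step I}: a pilot estimate.
Put
\[
g(c,c',\vt,\vt')=\E\{f(c,X,\vt)-f(c',X,\vt')\}^2 .
\]
This vanishes only if $(c,\vt)=(c',\vt')$. That is immediate in setting (A). In setting (B), equality extends to all $x$ by analyticity, and comparing gradients gives $v'=tv$ with $t>0$. The poles of $F_\mu$ nearest the real axis have imaginary part $\pm\pi$, so $t=1$. The location of the value $1/2$ gives $c=c'$, and the poles and residues give $\psi=\psi'$. By compactness, for each $\tau>0$ there is $C_\tau$ such that, on $[-2R,2R]^2\times\Theta^2$,
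\begin{equation}\label{modulus}
|c-c'|^2+|\vt-\vt'|^2\le\tau^2/2+C_\tau\,g(c,c',\vt,\vt').
\end{equation}

Let $(\widetilde u,\widetilde\vt)\in[-R,R]^n\times\Theta$ be a least-squares fit to the pilot outcomes, with fitted probabilities $\widetilde p_e$. With probability at least $1-e^{-2n}$ over the outcomes,
\[
\sum_{\rm pilot}(\widetilde p_e-p_e)^2\le2\sum_{\rm pilot}(Y_e-p_e)(\widetilde p_e-p_e)\le2\eta n\Delta .
\]
With the same probability over covariates and marks, simultaneously for all pairs of parameters, the left side is within $\eta n\Delta$ of $\frac14\sum_{i,j}A_{ij}g_{ij}$. Here $g_{ij}=g(\widetilde u_i-\widetilde u_j,u_i^*-u_j^*,\widetilde\vt,\vt^*)$.

Partition the vertices by rounding $(\widetilde u_i,u_i^*)$ to a fine grid, and apply the spectral bound to each pair of classes. For small $\gamma$, this replaces $A_{ij}$ by $\Delta/n$ at a further cost of $\eta n\Delta$. Thus $n^{-2}\sum_{i,j}g_{ij}\le16\eta$. By \eqref{modulus}, for any fixed $\tau$, and $\eta$ and $\gamma$ small enough,
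\begin{equation}\label{pilot}
|\widetilde\vt-\vt^*|\le\tau,\qquad\min_{c\in\R}\|\widetilde u-u^*-c\|\le\tau .
\end{equation}

\medskip\noindent\underline{Step II}: a subgraph satisfying (L1)--(L3).
Choose a center $\vt_0$ whose ball contains $\widetilde\vt$. Partition $[-R,R]$ into $k\ge2$ intervals of length at most $\e^2/2$. Let $U_0$ be a largest set of vertices whose $\widetilde u_i$ lie in one interval, and write $|U_0|=an$, so $a\ge1/k$. Delete the vertices having more than $2a\Delta$ neighbors in $U_0$. The spectral bound shows that these form a fraction at most $(\gamma k)^2\le1/2$ of $U_0$. Call the remaining set $U$, and put
\[
n'=|U|,\qquad D=\frac{\Delta n'}{4n}\ge\frac{a\Delta}8 .
\]
We verify the hypotheses of Proposition~\ref{prop:local} for the graph on $U$. Its proof uses $A$ only as a symmetric matrix dominating the oriented edges, and cycle counts and degrees only as upper bounds. It therefore remains valid with $A=A_U$, the adjacency matrix of all edges of $\HH$ within $U$, while Algorithm~\ref{alg} uses only the oriented ones.

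For (L1), the degrees are at most $16D$, and $\|A_U/(4D)-\one\one^\top/n'\|_{\rm op}\le2k\gamma$. Also $D\ge1/(8k\gamma)$. So (L1) holds for small $\gamma$.

For (L2), suppose first that $k^s\le n^{1/200}$. Definition~\ref{def:exp} then bounds the number of $s$-cycles by $n^{1/100}(16D)^s$. Otherwise $n<k^{200s}$. All eigenvalues of $A_U$ except the largest have modulus at most $\gamma\Delta$, and $\gamma\Delta\le k^{-200}D$ for small $\gamma$. The number of $s$-cycles is then at most
\[
\operatorname{tr}A_U^s\le(16D)^s+n(\gamma\Delta)^s\le2(16D)^s .
\]
Since $n'\ge n/(2k)$, (L2) holds for large $n$.

For (L3), take $\tau\sqrt{2k}\le\e^2/2$ in \eqref{pilot}. Then $|\vt^*-\vt_0|\le\e^2$. After subtracting a constant, which does not affect the data, $u^*$ has root mean square at most $\e^2$ on $U$.

It remains to check balance. For fixed $I,J\subseteq[n]$, the sum in \eqref{bal} with $y_{ij}=f(0,X_{ij},\vt_0)$ has mean $\frac14(\one_I^\top A\one_J)\overline\zeta$. This is within $C\gamma n\Delta$ of $\frac{\Delta}{4n}|I||J|\overline\zeta$. By the concentration bound, the sum itself is within $C(\eta+\gamma)n\Delta$ of that value, simultaneously for all $I,J$ and all centers. As $D/n'=\Delta/(4n)$ and $n'D\ge n\Delta/(16k^2)$, this gives $\e^2$-balance for small $\eta$ and $\gamma$.

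\medskip\noindent\underline{Step III}: conclusion.
The events required of the covariates and marks do not depend on $(u^*,\vt^*)$, and have probability at least $1-e^{-n}$. For covariates in a set of at least that probability, we may therefore fix marks for which they hold. The outcomes on oriented edges are independent of the pilot outcomes. Conditionally on \eqref{pilot}, Proposition~\ref{prop:local} bounds the risk by $C/(n'D)\le16k^2C/(n\Delta)$. The estimator is bounded, so failure of \eqref{pilot} adds $O(e^{-2n})$. Finally, $N\le n\Delta$. \qed

\subsection{Proof of Theorem~\ref{thm:random}}

Statement (iii) implies (ii), and (ii) implies (i) by Theorem~\ref{thm:lower}. For (i)$\Rightarrow$(iii), we check Definition~\ref{def:exp}.

We use the following case of the main theorem of Le, Levina and Vershynin \cite{llv}. There is an absolute constant $C$ such that, with probability at least $1-1/n$, the graph $G(n,\Delta/n)$ has this property: if the edges at any set of at most $10n/\Delta$ vertices are deleted and the remaining degrees are at most $2\Delta$, the new adjacency matrix $A'$ satisfies $\|A'-\E A\|_{\rm op}\le C\sqrt\Delta$.

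A vertex has degree above $2\Delta$ with probability at most $1/\Delta$, and the number of such vertices has variance $O(n)$. The cited result thus applies to $\HH_{n,\Delta}$ with probability tending to one. The expected number of $s$-cycles is at most $\Delta^s$. By Markov's inequality, the cycle condition fails with probability at most $n^{-1/200}\sum_{s\ge3}2^{-s}$.

Hence $\HH_{n,\Delta}$ is a $(\Delta,\gamma)$-sparse expander with probability tending to one once $\Delta$ is large, and Theorem~\ref{thm:upper} gives (iii). The bound for $G(n,\Delta/n)$ follows by discarding comparisons. The last assertion is Proposition~\ref{prop:ex}(iii). \qed

\end{document}
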